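# Boosting with Momentum: A Short Proof of the Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorem for BOOM, the parallel boosting algorithm of Mukherjee, Canini, Frongillo, and Singer. One inequality that compares two proximal steps, followed by one scalar induction, replaces the estimate sequences of the original analysis. We obtain the full stated factor $2/(t+1)^2$, and in fact $2/(t(t+4))$ for $t\ge1$. The original argument, once a slip in it is corrected, and the standard analysis of FISTA both yield only $4/(t+2)^2$ for this algorithm. An example shows that no argument which ignores BOOM's initialization at the origin can close this gap.

**Keywords:** accelerated gradient, boosting, potential function, forward-backward envelope.

## 1 Introduction

In sparse learning problems the curvature of the loss can differ greatly from one feature to the next. Mukherjee et al. [5] designed BOOM for such problems by combining Nesterov's momentum [6] with the per-feature steps of parallel boosting [3]. Their main result [5, Theorem 3] states that the iterates satisfy

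$$\mathcal L(\mathbf w_t)-\mathcal L(\mathbf w^*)\le \frac{2R^2}{(t+1)^2},\qquad R^2=\sum_{j=1}^n\kappa \mathsf L_j\,(w_{0,j}-w_j^*)^2, \tag{1}$$

where $\mathcal L$ is the regularized loss, $\kappa$ is the sparsity of the examples, and $\mathsf L_j$ is the curvature along coordinate $j$. The proof builds a sequence of auxiliary quadratics, tracks their centers, curvatures, and minima, and constructs a linear minorant of $\mathcal L$ in every round. Our goal is a direct proof of (1).

The closest earlier work is that of Luo, Haffner, and Paiement [4]. They observed that, after the features are rescaled, BOOM takes the form of the FISTA algorithm of Beck and Teboulle [2]. The simplest analyses of FISTA that we know combine a three-point inequality with a potential function [2,11]; see [1] for an exposition of the technique. However, the algorithm in [4] uses FISTA's coefficients, which begin with $\alpha_0=1$. The same holds for the exact rates recently proved by Suh et al. [9]. BOOM begins with $\alpha_0=(\sqrt5-1)/2$, and so applies momentum one round earlier.

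This difference matters. For BOOM the standard potential bounds the optimality gap by

$$\alpha_{t-1}^2\big(\mathcal L(\mathbf w_0)-\mathcal L(\mathbf w^*)+R^2/2\big),$$

which leads to $4R^2/(t+2)^2$. The argument of [5] gives the same bound. It reaches (1) only through its Lemma 3, which asserts that $\prod_{k<t}(1-\alpha_k)\le 2/(t+1)^2$ and fails at $t=3$, where the product is $0.132\ldots>1/8$. We know of no earlier valid proof of (1). Indeed, we show that (1) can fail when the same iteration starts away from the origin, so it cannot follow from a FISTA-type theorem that allows arbitrary starting points.

Our proof makes two changes to the standard potential. First, we lower all of its weights by one. This removes the initial loss, at the price of an error term in each round. Second, we measure progress by the minimum of the local upper bound on the loss, which is the forward-backward envelope of Patrinos and Bemporad [8]. The three-point inequality then gains a negative square, and this square pays for the error.

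The square comes from a classical inequality for smooth convex functions [6, Theorem 2.1.5] that underlies performance estimation [10]. In the smooth case, potentials built on the envelope appear in [7,9]. To our knowledge, the new step is the use of the square to absorb the shift in the weights. The standard argument remains shorter if one is content with the weaker constant or with a modified algorithm. The citations above serve only as credit, since we prove everything we use beyond elementary convexity.

Sec. 2 fixes notation, and Sec. 3 presents the inequality for proximal steps. We apply it to the momentum iteration in Sec. 4 and deduce (1) in Sec. 5. The example, which the proof does not need, is in Sec. 6, and Sec. 7 concludes. The three lemmas are proved in the appendix.

## 2 Problem Setting

We are given examples $\mathbf x_1,\dots,\mathbf x_m\in\mathbb R^n$ with labels $b_1,\dots,b_m$. Each example has at most $\kappa\ge1$ non-zero coordinates. The objective is $\mathcal L=\mathcal F+h$, where

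$$\mathcal F(\mathbf w)=\sum_{i=1}^m\ell\Big(\sum_j x_{i,j}w_j,\;b_i\Big),\qquad h(\mathbf w)=\lambda_1\|\mathbf w\|_1,\qquad\lambda_1\ge0 .$$

The loss $\ell$ is convex and differentiable in its first argument, and $\mathbf w^*$ is a minimizer of $\mathcal L$. The number $\mathsf L_j>0$ bounds the curvature along the unit vector $\mathbf e_j$, meaning that for all $\mathbf w$ and $\delta$,

$$\mathcal F(\mathbf w+\delta\mathbf e_j)\le\mathcal F(\mathbf w)+\delta\,\partial_j\mathcal F(\mathbf w)+\mathsf L_j\delta^2/2 . \tag{2}$$

Throughout we use the weighted inner product $\langle\mathbf u,\mathbf v\rangle=\sum_j\kappa\mathsf L_ju_jv_j$ and its norm $\|\cdot\|$. Gradients and subgradients also refer to this inner product. Thus $\nabla\mathcal F$ has coordinates $\partial_j\mathcal F/(\kappa\mathsf L_j)$, and $R=\|\mathbf w_0-\mathbf w^*\|$.

## 3 Proximal Methods

*The parallel step.* As in [3,5], sparsity turns the coordinate-wise bounds (2) into a joint bound.

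**Lemma 1.** *For all $\mathbf y$ and $\mathbf u$,*

$$0\le\mathcal F(\mathbf u)-\mathcal F(\mathbf y)-\langle\nabla\mathcal F(\mathbf y),\mathbf u-\mathbf y\rangle\le\tfrac12\|\mathbf u-\mathbf y\|^2 .$$

The loss is therefore bounded above by

$$Q_{\mathbf y}(\mathbf u)=\mathcal F(\mathbf y)+\langle\nabla\mathcal F(\mathbf y),\mathbf u-\mathbf y\rangle+\tfrac12\|\mathbf u-\mathbf y\|^2+h(\mathbf u).$$

Let $\mathbf y^+$ be the unique minimizer of $Q_{\mathbf y}$, and let $M(\mathbf y)$ be the minimum value. Then $\mathcal L(\mathbf y^+)\le M(\mathbf y)$. The $j$th coordinate of $\mathbf y^+$ is obtained by soft-thresholding $y_j-\partial_j\mathcal F(\mathbf y)/(\kappa\mathsf L_j)$ at level $\lambda_1/(\kappa\mathsf L_j)$, so $\mathbf y\mapsto\mathbf y^+$ is exactly the parallel step of [5]. Its optimality condition is

$$\mathbf s_{\mathbf y}:=\mathbf y-\mathbf y^+-\nabla\mathcal F(\mathbf y)\in\partial h(\mathbf y^+).$$

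Since $Q_{\mathbf w^*}\ge\mathcal L\ge\mathcal L(\mathbf w^*)=Q_{\mathbf w^*}(\mathbf w^*)$, we have $(\mathbf w^*)^+=\mathbf w^*$ and $M(\mathbf w^*)=\mathcal L(\mathbf w^*)$.

*Comparing two steps.* The first part of the next lemma is the three-point inequality with its extra square. The second part shows that the vector in this square controls the length of a step.

**Lemma 2.** *(a) For all $\mathbf y$ and $\mathbf z$,*

$$2M(\mathbf y)-2M(\mathbf z)\le\|\mathbf y-\mathbf z^+\|^2-\|\mathbf y^+-\mathbf z^+\|^2-\|\nabla\mathcal F(\mathbf y)+\mathbf s_{\mathbf z}\|^2 .$$

*(b) If $\mathbf s\in\partial h(\mathbf u)$, then $\|\mathbf y^+-\mathbf u\|\le\|\mathbf y-\mathbf u\|+\|\nabla\mathcal F(\mathbf y)+\mathbf s\|$.*

## 4 Accelerated Gradient Methods

*The iteration.* BOOM defines $\alpha_t\in(0,1)$ by $\alpha_t^2=\prod_{k\le t}(1-\alpha_k)$. It starts from $\mathbf w_0=\mathbf v_0=\mathbf 0$ and, for $t=0,1,\dots$, sets

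$$\mathbf y_{t+1}=(1-\alpha_t)\mathbf w_t+\alpha_t\mathbf v_t,\qquad \mathbf w_{t+1}=\mathbf y_{t+1}^+,\qquad \mathbf v_{t+1}=\mathbf v_t-\frac{\mathbf y_{t+1}-\mathbf w_{t+1}}{\alpha_t}. \tag{3}$$

This is Algorithm 3 of [5] with its variables $\gamma_{t,j}$ eliminated. That listing has two misprints, which we read according to the derivation preceding it. Line 8 has $\nabla\mathcal L$ for $\nabla\mathcal F$. Line 6 has a stray factor $1/(1-\alpha_t)$: BOOM is defined as an instance of Algorithm 2 of [5], in which $\gamma_{t+1,j}=\gamma_{0,j}\prod_{k\le t}(1-\alpha_k)=\gamma_{0,j}\alpha_t^2$.

Put $\theta_t=1/\alpha_t$ and $\theta_{-1}=1$, so that $\theta_t^2-\theta_t=\theta_{t-1}^2$. It follows that

$$\theta_0=\tfrac{1+\sqrt5}{2},\qquad\theta_t\ge\theta_{t-1}+\tfrac12,\qquad\theta_t\ge\tfrac{t+3}{2}. \tag{4}$$

The iteration (3) gives

$$\mathbf v_t=\mathbf w_t+\theta_t(\mathbf y_{t+1}-\mathbf w_t),\qquad\mathbf v_{t+1}=\mathbf w_t+\theta_t(\mathbf w_{t+1}-\mathbf w_t). \tag{5}$$

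Let $d_t=\|\mathbf w_{t+1}-\mathbf w_t\|$ be the length of a step and $r_t=\|\mathbf y_{t+1}-\mathbf w_t\|$ the length of its momentum part. Then $r_0=0$, and (5) shows that for $t\ge1$,

$$r_t=\beta_td_{t-1},\qquad\text{where }\beta_t=(\theta_{t-1}-1)/\theta_t .$$

*The potential.* We use the weights $A_t=\theta_{t-1}^2-1$, which satisfy $A_0=0$ and $A_{t+1}=A_t+\theta_t$. Define $E_0=R^2$ and, for $t\ge1$,

$$E_t=2A_t\big(M(\mathbf y_t)-\mathcal L(\mathbf w^*)\big)+\|\mathbf v_t-\mathbf w^*\|^2 .$$

Write $p_t=\|\nabla\mathcal F(\mathbf y_{t+1})+\mathbf s_{\mathbf y_t}\|$ and $q_t=\|\nabla\mathcal F(\mathbf y_{t+1})+\mathbf s_{\mathbf w^*}\|$. Applying Lemma 2(a) at $\mathbf y=\mathbf y_{t+1}$, first with $\mathbf z=\mathbf y_t$ and then with $\mathbf z=\mathbf w^*$, gives

$$\begin{aligned}
2M(\mathbf y_{t+1})-2M(\mathbf y_t)&\le r_t^2-d_t^2-p_t^2,\\
2M(\mathbf y_{t+1})-2\mathcal L(\mathbf w^*)&\le\|\mathbf y_{t+1}-\mathbf w^*\|^2-\|\mathbf w_{t+1}-\mathbf w^*\|^2-q_t^2 .
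\end{aligned}$$

Next, apply the identity $\|(1-\theta)\mathbf a+\theta\mathbf b\|^2=(1-\theta)\|\mathbf a\|^2+\theta\|\mathbf b\|^2+\theta(\theta-1)\|\mathbf a-\mathbf b\|^2$ to both parts of (5). Since $\theta_t(\theta_t-1)=A_t+1$, we get

$$\|\mathbf v_{t+1}-\mathbf w^*\|^2-\|\mathbf v_t-\mathbf w^*\|^2=\theta_t\big(\|\mathbf w_{t+1}-\mathbf w^*\|^2-\|\mathbf y_{t+1}-\mathbf w^*\|^2\big)+(A_t+1)(d_t^2-r_t^2).$$

Adding these three relations with weights $A_t$, $\theta_t$, and $1$ leaves

$$E_{t+1}-E_t\le d_t^2-r_t^2-A_tp_t^2-\theta_tq_t^2 . \tag{6}$$

At $t=0$ the first relation and the term $A_0p_0^2$ are simply omitted, since $A_0=0$.

## 5 BOOM: The Rate

It remains to absorb the term $d_t^2$ in (6). For $t\ge1$, Lemma 2(b) with $\mathbf u=\mathbf w_t$ and $\mathbf s=\mathbf s_{\mathbf y_t}$ gives

$$d_t\le r_t+p_t. \tag{7}$$

For $t=0$ we use the initialization. A subgradient of $h$ at any point is also a subgradient at the origin. In particular, by the triangle inequality,

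$$\langle\mathbf s_{\mathbf w^*},\mathbf u\rangle\le h(\mathbf w^*+\mathbf u)-h(\mathbf w^*)\le h(\mathbf u)\quad\text{for all }\mathbf u. \tag{8}$$

Thus $\mathbf s_{\mathbf w^*}\in\partial h(\mathbf 0)$, and Lemma 2(b) with $\mathbf y=\mathbf u=\mathbf 0$ gives

$$d_0\le q_0. \tag{9}$$

The induction below involves only scalars. Its coefficients satisfy the following bounds.

**Lemma 3.** *For $t\ge1$ we have $A_t>4/3$. The positive numbers $\mu_t=\frac{A_t+4}{3A_t-4}$ satisfy $\mu_1\beta_1^2\le\theta_0-1$, and $\mu_t\beta_t^2\le\frac13$ for $t\ge2$.*

We claim that

$$E_t+\mu_tr_t^2\le R^2\qquad(t\ge1). \tag{10}$$

For the base case, Lemma 3, (6), and (9) give

$$E_1+\mu_1r_1^2\le E_1+(\theta_0-1)d_0^2\le R^2+\theta_0(d_0^2-q_0^2)\le R^2 .$$

For the inductive step, Lemma 3, (6), and (7) give

$$\begin{aligned}
E_{t+1}+\mu_{t+1}r_{t+1}^2&\le E_{t+1}+\tfrac13d_t^2\\
&\le E_t+\tfrac43(r_t+p_t)^2-r_t^2-A_tp_t^2\\
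&=E_t+\mu_tr_t^2-\frac{\big((3A_t-4)p_t-4r_t\big)^2}{3(3A_t-4)}\;\le\;E_t+\mu_tr_t^2 .
\end{aligned}$$

This establishes (10), from which the theorem follows.

**Theorem 1.** *The iterates of BOOM satisfy (1) for every $t\ge0$. Moreover, for $t\ge1$,*

$$\mathcal L(\mathbf w_t)-\mathcal L(\mathbf w^*)\le\frac{2}{t(t+4)}\sum_{j=1}^n\kappa\mathsf L_j(w_{0,j}-w_j^*)^2 .$$

*Proof.* Let $t\ge1$. Since $\mathcal L(\mathbf w_t)\le M(\mathbf y_t)$, (10) bounds the optimality gap by $R^2/(2A_t)$. By (4), $4A_t\ge t(t+4)\ge(t+1)^2$.

For $t=0$, Lemma 1, the identity $\mathbf s_{\mathbf w^*}=-\nabla\mathcal F(\mathbf w^*)$, and (8) give

$$\mathcal L(\mathbf 0)=\mathcal F(\mathbf 0)\le\mathcal F(\mathbf w^*)+\langle\mathbf s_{\mathbf w^*},\mathbf w^*\rangle+R^2/2\le\mathcal L(\mathbf w^*)+R^2/2 .\qquad\square$$

## 6 An Example

We now show that the use of the initialization in Sec. 5 cannot be avoided.

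**Proposition 1.** *If (3) is started from a point $\mathbf w_0=\mathbf v_0\ne\mathbf 0$, then (1) can fail, even with one example and two features.*

*Proof.* Take the single example $\mathbf 1=(1,1)$, the regularizer $\lambda_1=1$, and $\mathcal F(\mathbf u)=\psi(u_1+u_2)$, where

$$\psi'(z)=\epsilon-1+\tfrac12\min(z,0)+\tfrac12\max(z-4,0)$$

for a small $\epsilon>0$. The loss $\psi$ is convex and bounded below, so it can be taken non-negative. Here $\kappa=2$ and $\mathsf L_1=\mathsf L_2=1/2$, so the norm is Euclidean. Also $\mathbf w^*=\mathbf 0$, because $|\psi'(0)|<1$.

On the triangle $K=\{\mathbf u\ge\mathbf 0:u_1+u_2\le4\}$ the optimality gap is $\epsilon(u_1+u_2)$. Moreover, $\mathbf y^+=\mathbf y-\epsilon\mathbf 1$ whenever both $\mathbf y$ and $\mathbf y-\epsilon\mathbf 1$ lie in $K$.

Start from $(0,-2)$. Then $R^2=4$, $\mathbf w_1=(1-\epsilon,0)$, and $\mathbf v_1=(\theta_0(1-\epsilon),\,2\theta_0-2)$. Consider the sequence obtained by using the rule $\mathbf w_{t+1}=\mathbf y_{t+1}-\epsilon\mathbf 1$ in all later rounds. By induction, $\mathbf v_t=\mathbf v_1-\epsilon(\theta_{t-1}^2-\theta_0^2)\mathbf 1$ and

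$$\mathbf w_t=\rho_t\mathbf w_1+(1-\rho_t)\mathbf v_1-\epsilon\tau_t\mathbf 1,\qquad\rho_t=\frac{\theta_0^2}{\theta_{t-1}^2},\qquad\tau_t=\frac{1}{\theta_{t-1}^2}\sum_{k=1}^{t-1}\theta_k(\theta_k^2-\theta_0^2).$$

The number $\tau_t$ is the average of the increasing terms $\theta_k^2-\theta_0^2$, $0\le k<t$, with weights $\theta_0^2,\theta_1,\dots,\theta_{t-1}$. It therefore increases with $t$. Since $\theta_t\sim t/2$, we have $\tau_t\sim t^2/8$.

Fix a large $T$ and choose $\epsilon=0.7/\tau_T\sim5.6/T^2$. Both coordinates of $\mathbf w_2$ are positive, because $\rho_2<1$ and $\tau_2=1$. For $3\le t\le T$ we have $\rho_t\le\rho_3<0.35$, so the coordinates of $\mathbf w_t$ are at least $1-\epsilon-0.7>0$ and $0.65(2\theta_0-2)-0.7>0$. The sum of the coordinates never exceeds $3\theta_0-2<3$.

Hence $\mathbf w_t$ and $\mathbf y_t=\mathbf w_t+\epsilon\mathbf 1$ lie in $K$ for $2\le t\le T$, and the sequence coincides with the true iterates up to round $T$. As $T\to\infty$,

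$$(T+1)^2\big(\mathcal L(\mathbf w_T)-\mathcal L(\mathbf w^*)\big)\to5.6\,(3\theta_0-2-1.4)=8.14\ldots>8=2R^2 .\qquad\square$$

## 7 Conclusions

The rate stated for BOOM holds with its original constant, and it follows from Lemma 2 and the induction (10) without estimate sequences. The proof uses the data only through Lemma 1, and the regularizer only through convexity, the triangle inequality, and $h(\mathbf 0)=0$. It therefore applies unchanged when the 1-norm is replaced by any seminorm, such as a group norm, and to any inner product for which Lemma 1 holds.

## References

1. Bansal, N., Gupta, A.: Potential-function proofs for first-order methods. arXiv:1712.04581 (2017)
2. Beck, A., Teboulle, M.: A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM Journal on Imaging Sciences 2(1), 183–202 (2009)
3. Collins, M., Schapire, R.E., Singer, Y.: Logistic regression, AdaBoost and Bregman distances. Machine Learning 48, 253–285 (2002)
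4. Luo, H., Haffner, P., Paiement, J.-F.: Accelerated parallel optimization methods for large scale machine learning. arXiv:1411.6725 (2014)
5. Mukherjee, I., Canini, K., Frongillo, R., Singer, Y.: Parallel boosting with momentum. In: ECML PKDD 2013, Part III. LNAI 8190, pp. 17–32. Springer (2013)
6. Nesterov, Y.: Introductory Lectures on Convex Optimization. Kluwer Academic Publishers (2004)
7. Park, C., Park, J., Ryu, E.K.: Factor-$\sqrt2$ acceleration of accelerated gradient methods. Applied Mathematics & Optimization 88(3), 77 (2023)
8. Patrinos, P., Bemporad, A.: Proximal Newton methods for convex composite optimization. In: Proceedings of the 52nd IEEE Conference on Decision and Control, pp. 2358–2363 (2013)
9. Suh, J.J., Yoon, T., Nguyen, E.D.H., Ying, B., Ma, S.: Peppy: An AI-assisted workflow for tight convergence analysis of optimization algorithms. arXiv:2609.35762 (2026)
10. Taylor, A.B., Hendrickx, J.M., Glineur, F.: Exact worst-case performance of first-order methods for composite convex optimization. SIAM Journal on Optimization 27(3), 1283–1313 (2017)
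11. Tseng, P.: On accelerated proximal gradient methods for convex-concave optimization. Manuscript (2008)

## Appendix

**Proof of Lemma 1.** Let $D(\boldsymbol\delta)$ be the middle expression at $\mathbf u=\mathbf y+\boldsymbol\delta$. It is non-negative by convexity. It has the form $\sum_iD_i\big(\sum_jx_{i,j}\delta_j\big)$, where each $D_i$ is convex and $D_i(0)=0$. Each inner sum has at most $\kappa$ non-zero terms, which we pad with zeros to exactly $\kappa$. Jensen's inequality and then (2) give

$$D(\boldsymbol\delta)\le\frac1\kappa\sum_{i,j}D_i(\kappa x_{i,j}\delta_j)=\frac1\kappa\sum_jD(\kappa\delta_j\mathbf e_j)\le\frac12\sum_j\kappa\mathsf L_j\delta_j^2 .\qquad\square$$

**Proof of Lemma 2.** (a) Put $\mathbf p=\nabla\mathcal F(\mathbf y)+\mathbf s_{\mathbf z}$. At $\mathbf z^+$, the quadratic $Q_{\mathbf z}-h$ has value $M(\mathbf z)-h(\mathbf z^+)$ and gradient $-\mathbf s_{\mathbf z}$. By Lemma 1, this quadratic lies above $\mathcal F$, which lies above its tangent plane at $\mathbf y$. Comparing the plane and the quadratic at $\mathbf z^++\mathbf p$ gives

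$$\mathcal F(\mathbf y)+\langle\nabla\mathcal F(\mathbf y),\mathbf z^++\mathbf p-\mathbf y\rangle\le M(\mathbf z)-h(\mathbf z^+)-\langle\mathbf s_{\mathbf z},\mathbf p\rangle+\tfrac12\|\mathbf p\|^2 .$$

This rearranges to

$$Q_{\mathbf y}(\mathbf z^+)\le M(\mathbf z)+\tfrac12\|\mathbf y-\mathbf z^+\|^2-\tfrac12\|\mathbf p\|^2 .$$

Since $Q_{\mathbf y}$ is 1-strongly convex, the left side is at least $M(\mathbf y)+\frac12\|\mathbf y^+-\mathbf z^+\|^2$.

(b) Monotonicity of $\partial h$ gives $\langle\mathbf s_{\mathbf y}-\mathbf s,\mathbf y^+-\mathbf u\rangle\ge0$. By the definition of $\mathbf s_{\mathbf y}$, this reads

$$\|\mathbf y^+-\mathbf u\|^2\le\big\langle(\mathbf y-\mathbf u)-(\nabla\mathcal F(\mathbf y)+\mathbf s),\;\mathbf y^+-\mathbf u\big\rangle .$$

The Cauchy–Schwarz and triangle inequalities finish the proof. $\square$

**Proof of Lemma 3.** We have $A_t\ge A_1=\theta_0>8/5$, which gives $A_t>4/3$ and $\mu_1<7$. Also $\theta_1^2=\theta_1+\theta_0^2>4.6>7(\theta_0-1)$. Hence

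$$\mu_1\beta_1^2<7(\theta_0-1)^2/\theta_1^2<\theta_0-1 .$$

For $t\ge2$ write $\theta=\theta_t$. By (4), $\theta\ge5/2$ and $0\le\beta_t\le1-3/(2\theta)$. Since $A_t=\theta^2-\theta-1$, we have $3(A_t+4)-8\theta=(\theta-\frac52)(3\theta-\frac72)+\frac14>0$. Therefore

$$\beta_t^2\le1-\frac3\theta+\frac{9}{4\theta^2}\le1-\frac2\theta\le1-\frac{16}{3(A_t+4)}=\frac1{3\mu_t}.\qquad\square$$
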